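# A Short Proof of the Stein Effect Under Density Power Divergence Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baranchik estimators of a normal mean, with shrinkage function below $2(d-2)$, dominate the usual estimator under Density Power Divergence (DPD) loss, and the associated predictive densities dominate the best equivariant one. Earlier proofs expand the risk in a Poisson series and bound each term. We complete a square and make one radial substitution, whose Jacobian is bounded by $1+t\le e^t$. No series, special function or noncentral distribution is needed. The argument also covers shrinkage toward a regression surface, an unknown variance and an unknown covariance matrix, with no loss in the constants.

**Key words:** Stein phenomenon; dominance; density power divergence; reflected normal loss; predictive density estimation; Baranchik estimators.

**AMS 2010 Mathematics Subject Classification:** Primary 62C15, 62F10; secondary 62C20.

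**Résumé.** Nous donnons une preuve courte de la domination de l'estimateur usuel par les estimateurs de Baranchik sous la perte DPD. Elle repose sur une identité quadratique et un changement de variable radial, et s'étend au cas d'une covariance inconnue.

## 1. Introduction

Let $d\ge3$, and consider independent random vectors

$$X\sim N_d(\theta,v_xI_d)\quad\text{and}\quad Y\sim N_d(\theta,v_yI_d),\tag{1}$$

with $\theta\in\mathbb R^d$ unknown and $v_x,v_y>0$ known. From $X$ we wish to estimate either $\theta$ or the density $q$ of $Y$. For $\alpha>0$, the DPD loss (Basu *et al*, 1998) of an estimate $\hat q$ is

$$D_P(q,\hat q)=\int\Big(\hat q^{\,\alpha+1}-\frac{\alpha+1}{\alpha}\,\hat q^{\,\alpha}q+\frac1\alpha\,q^{\alpha+1}\Big)dy.\tag{2}$$

A point estimate is scored through its plug-in normal density. The benchmarks are $X$ and the best equivariant predictive density $\hat q_{bee}=N_d(X,(v_y+\alpha v_x)I_d)$. Their competitors are built from the estimators of Baranchik (1970),

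$$\hat\theta_B(X)=\Big(1-\frac{\tau(Z)}{Z}\Big)X,\qquad Z=\frac{\|X\|^2}{v_x}.\tag{3}$$

The main theorem of Ommane and Ouassou (2019), their Theorem 6, gives dominance in both problems when $\tau$ is differentiable and nondecreasing and $0<\tau<2(d-2)$. It follows the corresponding result of Ghosh, Mergel and Datta (2008) for divergence loss. Both proofs pass through a Poisson mixture representation of the risk. Ommane and Ouassou derive it from the conditional law of the angle between $X$ and $\theta$, the noncentral chi-square density, and Bessel and hypergeometric functions. Each term of the mixture is then compared with a gamma integral.

There is also a short known argument, which bounds a concave loss by its tangent line; see Brandwein and Strawderman (1980) and, for the present loss, Kubokawa *et al* (2015). It gives a strictly smaller range of $\tau$, so it does not prove the theorem (see Example 1).

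Sections 2 and 3.1 contain a self-contained proof of the full theorem. Sections 3.2 and 4 recover the remaining dominance theorems of Ommane and Ouassou (2019), their Theorems 7 to 10.

## 2. Preliminary results

For $\gamma>0$, the reflected normal loss of Spiring (1993) is

$$RN_\gamma(\theta,\hat\theta)=1-\exp\Big(-\frac{\|\hat\theta-\theta\|^2}{2\gamma}\Big).$$

We first reprove its known relation to the DPD loss (Kubokawa *et al*, 2015, for $\alpha=1$; Ommane and Ouassou, 2019).

**Lemma 1.** *If $q=N_d(\theta,v_1I_d)$ and $\hat q=N_d(\hat\theta,v_2I_d)$, then*

$$D_P(q,\hat q)=A+B\,RN_\gamma(\theta,\hat\theta),\qquad\gamma=v_1+v_2/\alpha,$$

*where $A$ and $B>0$ depend on neither $\theta$ nor $\hat\theta$.*

**Proof.** The integrals of $\hat q^{\,\alpha+1}$ and $q^{\alpha+1}$ do not depend on the means. The function $\hat q^{\,\alpha}$ is a constant multiple of the $N_d(\hat\theta,(v_2/\alpha)I_d)$ density. By convolution of normal densities, $\int\hat q^{\,\alpha}q$ is therefore a positive constant times $e^{-\|\hat\theta-\theta\|^2/(2\gamma)}$. ∎

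The second lemma is integration by substitution along rays. The substitution need not be monotone. We write $t_+=\max(t,0)$.

**Lemma 2.** *Let $p$ be a continuous, strictly positive probability density on $\mathbb R^d$. Let $\rho:(0,\infty)\to\mathbb R$ be differentiable, with $\rho(r)\le r$ and $\rho(r)\to\infty$ as $r\to\infty$. If a continuous function $k>0$ satisfies*

$$\Big(\frac{\rho(r)_+}{r}\Big)^{d-1}\rho'(r)<k(r)\qquad\text{for all }r>0,\tag{4}$$

*then*

$$\int_{\mathbb R^d}p\Big(\rho(\|x\|)\frac{x}{\|x\|}\Big)\,k(\|x\|)\,dx>1.$$

**Proof.** For a unit vector $\omega$ and real $t$, put $F_\omega(t)=\int_0^tp(u\omega)\,u_+^{d-1}du$. Polar coordinates give $\int F_\omega(\infty)\,d\omega=1$, so $F_\omega(\infty)$ is finite for almost every $\omega$. The function $F_\omega(\rho(r))$ tends to $0$ as $r\to0$ and to $F_\omega(\infty)$ as $r\to\infty$. By (4),

$$\frac{d}{dr}F_\omega(\rho(r))<p(\rho(r)\omega)\,k(r)\,r^{d-1}.$$

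The right side is continuous, and its primitive minus $F_\omega\circ\rho$ is strictly increasing. Hence, for almost every $\omega$,

$$F_\omega(\infty)<\int_0^\infty p(\rho(r)\omega)\,k(r)\,r^{d-1}dr.$$

Integrate over $\omega$. ∎

## 3. The Stein effect in three or more dimensions

### 3.1. Baranchik type dominators

The risk of $\hat\theta$ under $RN_\gamma$ is $1-\mathrm I_\gamma(\hat\theta)$, where $\mathrm I_\gamma(\hat\theta)=E_\theta\,e^{-\|\hat\theta-\theta\|^2/(2\gamma)}$. We begin by writing this expectation so that $\theta$ enters only through a probability density.

**Proposition 1.** *Let $X\sim N_d(\theta,I_d)$ and $\hat\theta=X-g(X)$, with $g$ measurable. Put $c=1/(1+\gamma)$, and let $f$ be the density of $N_d(\theta,(1-c)I_d)$. Then*

$$\frac{\mathrm I_\gamma(\hat\theta)}{\mathrm I_\gamma(X)}=\int_{\mathbb R^d}f\big(x-c\,g(x)\big)\,e^{-c\|g(x)\|^2/2}\,dx.\tag{5}$$

**Proof.** Since $1/\gamma=c/(1-c)$, expanding the squares gives

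$$\|x-\theta\|^2+\frac{\|x-g-\theta\|^2}{\gamma}=\frac{\|x-cg-\theta\|^2}{1-c}+c\|g\|^2.$$

Thus $\mathrm I_\gamma(\hat\theta)$ is $(1-c)^{d/2}$ times the integral in (5). Taking $g=0$ gives $\mathrm I_\gamma(X)=(1-c)^{d/2}$. ∎

**Theorem 1.** *Assume (1) with $d\ge3$, and suppose that:*

1. *$0<\tau(t)<2(d-2)$ for every $t>0$;*
2. *$\tau$ is differentiable and nondecreasing.*

*Then, at every $\theta$, the estimator $\hat\theta_B$ has strictly smaller risk than $X$, both under $RN_\gamma$ for every $\gamma>0$ and under DPD loss for every $\alpha>0$. Likewise, $\hat q_B=N_d(\hat\theta_B,(v_y+\alpha v_x)I_d)$ has strictly smaller DPD risk than $\hat q_{bee}$.*

**Proof.** By Lemma 1, all the claims follow from the one for $RN_\gamma$. Dividing $X$ and $\theta$ by $\sqrt{v_x}$ only replaces $\gamma$ by $\gamma/v_x$, so we take $v_x=1$. We must show that the integral in (5) exceeds $1$.

Write $r=\|x\|$, $\tau=\tau(r^2)$ and $s=c\tau/r^2>0$. Here $g(x)=\tau x/r^2$, so this integral is the one in Lemma 2, with

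$$p=f,\qquad\rho(r)=r-\frac{c\tau}{r}=r(1-s),\qquad k(r)=e^{-s\tau/2}.$$

Clearly $\rho(r)\le r$, and $\rho(r)\to\infty$ because $\tau$ is bounded. By condition 2,

$$\rho'(r)=1+s-2c\,\tau'(r^2)\le1+s.$$

The inequality $1+t\le e^t$ and condition 1 now give

$$\Big(\frac{\rho_+}{r}\Big)^{d-1}\rho'\le(1-s)_+^{d-1}(1+s)\le e^{-(d-2)s}<e^{-s\tau/2}=k.\tag{6}$$

This is (4), and Lemma 2 completes the proof. ∎

**Remark 1.** Two ingredients come from earlier work. The quadratic identity in Proposition 1 is standard; see the proof of Lemma 1 in Ommane and Ouassou (2019), or equation (2.4) of Maruyama and Ohnishi (2016). Also, $\rho^2$ is, up to scale, the substitution that Ommane and Ouassou make in each term of their series. Thus (6) corresponds to their Lemma 4, which they adapt from Ghosh, Mergel and Datta (2008).

The simplification is to apply the quadratic identity to the pair $(x,\hat\theta(x))$, and then to substitute in $\mathbb R^d$ before integrating out the direction of $x$. The comparison then uses only that $f$ is a positive continuous density. The dependence of the risk on $\theta$ never has to be computed, so nothing corresponding to their Lemma 3 and Propositions 2 and 3 is required beyond (5).

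**Remark 2.** If we keep the term in $\tau'$, the left side of (6) is at most $\exp\{-(d-2)s-2c\tau'(r^2)\}$. Hence Theorem 1 holds, with the same proof, for every bounded differentiable $\tau\ge0$ such that

$$\tau(t)\{2(d-2)-\tau(t)\}+4t\,\tau'(t)>0\qquad(t>0).$$

This is the strict form of the classical sufficient condition for quadratic loss (Efron and Morris, 1976; Stein, 1981). It does not require $\tau$ to be monotone.

**Example 1. Constant shrinkage functions.** For constant $\tau$, Theorem 1 covers the whole range $0<\tau<2(d-2)$, including the James–Stein value $d-2$. The tangent line argument of Kubokawa *et al* (2015) reduces $RN_\gamma$ to quadratic loss at the smaller variance $\gamma v_x/(\gamma+v_x)$. Its cut-off is therefore only $2(d-2)\gamma/(\gamma+v_x)$.

### 3.2. Application to Lindley's estimator and regression surfaces

Let $P$ be an orthogonal projection of rank $\ell$ in $\mathbb R^d$, and set

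$$\hat\theta_R(X)=X-\frac{\tau(Z_R)}{Z_R}(X-PX),\qquad Z_R=\frac{\|X-PX\|^2}{v_x}.$$

The generalized Lindley estimator is the case $PX=\bar X\mathbf 1_d$, where $\ell=1$.

**Theorem 2.** *Assume (1) with $d\ge\ell+3$, and suppose that:*

1. *$0<\tau(t)<2(d-\ell-2)$ for every $t>0$;*
2. *$\tau$ is differentiable and nondecreasing.*

*Then the conclusions of Theorem 1 hold with $\hat\theta_R$ in place of $\hat\theta_B$.*

**Proof.** The vectors $PX$ and $X-PX$ are independent, and the squared error splits along the range and the kernel of $P$. So $\mathrm I_\gamma(\hat\theta_R)$ and $\mathrm I_\gamma(X)$ are each a product of two positive factors. The factors from the range are equal. On the kernel, $\hat\theta_R$ is the estimator (3) in dimension $d-\ell$, so Theorem 1 makes its factor strictly larger. Lemma 1 gives the DPD statements. ∎

## 4. Inadmissibility with an unknown covariance matrix

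### 4.1. The degenerate case $\Sigma=vI_d$

Let $X\sim N_d(\theta,vI_d)$ and $W\sim v\chi^2_m$ be independent, with $m\ge1$ and $v$ unknown. Set

$$\hat\theta_S=\Big(1-\frac{\tau(Z_S)}{Z_S}\Big)X,\qquad Z_S=\frac{(m+2)\|X\|^2}{W}.$$

As in Remark 1, the function $\rho$ below is the radial form of the substitution in Theorem 9 of Ommane and Ouassou (2019).

**Theorem 3.** *Let $d\ge3$, and let $\tau$ satisfy conditions 1 and 2 of Theorem 1. Then, at every $(\theta,v)$, the estimator $\hat\theta_S$ has strictly smaller risk than $X$ under $RN_\gamma$ for every $\gamma>0$, and hence under DPD loss.*

**Proof.** Rescale so that $v=1$, and take $c$ and $f$ as in Proposition 1. Let $Cw^{m/2-1}e^{-w/2}$ be the density of $W$. If $V$ has density $f$ and is independent of $W$, then $V/\sqrt W$ has the continuous positive density

$$p(z)=C\int_0^\infty f(\sqrt w\,z)\,w^{(m+d)/2-1}e^{-w/2}\,dw.$$

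Apply (5) conditionally on $W=w$, and substitute $x=\sqrt w\,z$. With $r=\|z\|$, put

$$a=\frac{\tau((m+2)r^2)}{m+2},\qquad s=\frac{ca}{r^2},\qquad K=1+as,\qquad\rho=\frac{r(1-s)}{\sqrt K}.$$

Then $x-cg=\sqrt w\,(1-s)z$ and $c\|g\|^2=was$. Integrating over $w$, and then replacing $w$ by $w/K$, we get

$$\begin{aligned}\frac{\mathrm I_\gamma(\hat\theta_S)}{\mathrm I_\gamma(X)}&=C\int_{\mathbb R^d}\int_0^\infty f\big(\sqrt w\,(1-s)z\big)\,w^{(m+d)/2-1}e^{-wK/2}\,dw\,dz\\&=\int_{\mathbb R^d}p(\rho z/r)\,K^{-(m+d)/2}\,dz.\end{aligned}$$

We use Lemma 2 with $k=K^{-(m+d)/2}$. Again $\rho\le r$ and $\rho\to\infty$. Put $h=a/r$, so that $\rho=(r-ch)(1+ch^2)^{-1/2}$. Since $a$ is nondecreasing in $r$, we have $-ch'\le s$. As $K\ge1$,

$$\rho'=K^{-1/2}\Big(1-\frac{(1+a)\,ch'}{K}\Big)\le K^{-1/2}\big(1+(1+a)s\big).$$

Applying $1+t\le e^t$ to each factor,

$$\begin{aligned}\frac1k\Big(\frac{\rho_+}{r}\Big)^{d-1}\rho'&\le(1+as)^{m/2}(1-s)_+^{d-1}\big(1+(1+a)s\big)\\&\le\exp\Big\{s\Big(\frac{(m+2)a}{2}-(d-2)\Big)\Big\}<1.\end{aligned}$$

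So (4) holds, and $\mathrm I_\gamma(\hat\theta_S)>\mathrm I_\gamma(X)$. Lemma 1 gives the DPD statement. ∎

### 4.2. The matrix case

Let $X_1,\dots,X_n$ be independent $N_d(\theta,\Sigma)$ vectors, with $\Sigma$ positive definite and unknown. Let $\bar X$ be the sample mean and $S$ the sample covariance matrix with divisor $n-1$. We assume $n>d$, which is needed for $S$ to be invertible, and set

$$\hat\theta_*=\Big(1-\frac{\tau(T)}{T}\Big)\bar X,\qquad T=n\bar X^tS^{-1}\bar X.$$

Ghosh and Mergel (2009) studied this problem under divergence loss. The classical Wishart reduction brings it back to Theorem 3.

**Theorem 4.** *Let $n>d\ge3$, and suppose that:*

1. *$0<\tau(t)<2(d-2)(n-1)/(n-d+2)$ for every $t>0$;*
2. *$\tau$ is differentiable and nondecreasing.*

*Then, at every $(\theta,\Sigma)$, the estimator $\hat\theta_*$ has strictly smaller risk than $\bar X$ under $RN_\gamma(\Sigma^{-1/2}\theta,\Sigma^{-1/2}\hat\theta)$ for every $\gamma>0$. The same holds under the DPD loss between $N_d(\theta,v_1\Sigma)$ and $N_d(\hat\theta,v_2\Sigma)$, for any $v_1,v_2>0$.*

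**Proof.** We use Theorem 3.2.12 of Muirhead (1982). It states that if $M$ is Wishart $W_d(\nu,\Sigma)$ with integer $\nu\ge d$, and $U$ is an almost surely nonzero random vector independent of $M$, then $U^t\Sigma^{-1}U/(U^tM^{-1}U)$ is $\chi^2_{\nu-d+1}$ and is independent of $U$.

Take $M=(n-1)S$ and $U=\bar X$. Put $m=n-d$ and $G=\sqrt n\,\Sigma^{-1/2}\bar X$, which is normal with covariance $I_d$. Then $W=(n-1)\|G\|^2/T$ is $\chi^2_m$ and is independent of $G$.

With $\lambda=(m+2)/(n-1)$, the vector $\sqrt n\,\Sigma^{-1/2}\hat\theta_*$ is the estimator $\hat\theta_S$ computed from $(G,W)$ with shrinkage function $t\mapsto\lambda\tau(t/\lambda)$. This function satisfies the conditions of Theorem 3, which proves the first claim. The substitution $y\mapsto\Sigma^{-1/2}y$ multiplies (2) by a positive constant, so the second claim follows from Lemma 1. ∎

## References

Baranchik A. J., 1970. A family of minimax estimators of the mean of a multivariate normal distribution, *Annals of Mathematical Statistics*, 41, 642–645.

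Basu A., Harris I. R., Hjort N. L. and Jones M. C., 1998. Robust and efficient estimation by minimising a density power divergence, *Biometrika*, 85, 549–559.

Brandwein A. C. and Strawderman W. E., 1980. Minimax estimation of location parameters for spherically symmetric distributions with concave loss, *Annals of Statistics*, 8, 279–284.

Efron B. and Morris C., 1976. Families of minimax estimators of the mean of a multivariate normal distribution, *Annals of Statistics*, 4, 11–21.

Ghosh M. and Mergel V., 2009. On the Stein phenomenon under divergence loss and an unknown variance-covariance matrix, *Journal of Multivariate Analysis*, 100, 2331–2336.

Ghosh M., Mergel V. and Datta G. S., 2008. Estimation, prediction and the Stein phenomenon under divergence loss, *Journal of Multivariate Analysis*, 99, 1941–1961.

Kubokawa T., Marchand É. and Strawderman W. E., 2015. On predictive density estimation for location families under integrated squared error loss, *Journal of Multivariate Analysis*, 142, 57–74. See also arXiv:1408.5297, Lemmas 3.1 and 3.2.

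Maruyama Y. and Ohnishi T., 2016. Harmonic Bayesian prediction under α-divergence, arXiv:1605.05899.

Muirhead R. J., 1982. *Aspects of Multivariate Statistical Theory*, Wiley, New York.

Ommane Y. and Ouassou I., 2019. On the Stein effect under density power divergence loss, *Afrika Statistika*, 14 (3), 2099–2125.

Spiring F. A., 1993. The reflected normal loss function, *Canadian Journal of Statistics*, 21, 321–330.

Stein C., 1981. Estimation of the mean of a multivariate normal distribution, *Annals of Statistics*, 9, 1135–1151.
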